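# Hyperbolicity injection and exact order reduction for slow-actuated systems with gradient-like fast dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slow-fast control systems in which a bounded input acts on the slow variables only. These variables are fully actuated, and the input is strong enough to cancel their drift. For generic gradient fast dynamics, with any number of slow and fast variables, we determine the singular limit of the trajectories that remain in compact sets. The limits are exactly the solutions of a reduced model that slides along all sheets of the critical manifold, stable or not, crosses their singularities, and jumps along fast orbits. No classification of the singularities is needed. The proof rests on a result valid for arbitrary fast dynamics: a necessary and sufficient condition, which holds generically, for slow actuation to produce Lipschitz shadowing. We deduce convergence of optimal values and a criterion for stabilization with inputs bounded independently of the timescale ratio. A chain of nonlinear resistors driven by one source illustrates the results.

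## 1. Introduction

Singular perturbation theory is useful in control because it reduces the order of a model. If the fast variables settle on a normally hyperbolic attracting manifold, one may replace their differential equation by an algebraic one, solve the smaller problem, and transfer the solution to the full system [1,2].

The reduction breaks down when the critical manifold folds. For uncontrolled systems with gradient fast dynamics, Takens [3] proposed a limit model that follows attracting sheets and jumps when they end. The passage through a singularity is usually analyzed by blow-up, one singularity at a time; see [4] for the hyperbolic umbilic. For a prescribed slow motion, variational methods show that limits are curves of equilibria joined by fast orbits [5,6].

In control, Jardón-Kojakhmetov, Scherpen and del Puerto-Flores [7] showed that slow actuation can inject hyperbolic behavior at a fold. Their method was extended to any finite degeneracy with one fast variable in [8]. These controllers grow without bound on fixed neighborhoods as the timescale ratio $\varepsilon$ tends to zero. Path following through singularities, and singularities with several fast directions, are posed as open problems in [8]. Planar canards are controlled in [9,10], and [10] points out the lack of a general theory of path following and trajectory planning. A minimum time problem for planar entry-exit systems is solved in [11]. Averaging gives an outer bound for the limits in terms of invariant measures [12]. Its converses, such as [13], rely on stability or controllability of the fast subsystem, which an unactuated multistable subsystem does not have.

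The main contribution of this paper is an exact reduced model that does not require normal hyperbolicity. We assume that the slow variables are fully actuated and that the bounded input dominates their drift. We consider trajectories in compact sets, and the inputs may depend on $\varepsilon$. There are three results.

1. Every approximate fast orbit can be turned into a true one by a proportionally small change of the slow velocity, if and only if no bounded adjoint solution is invisible to the slow variables (Theorem 1). This condition is generic and does not require gradient structure.
2. Suppose also that the fast dynamics is gradient-like with finitely degenerate equilibria. Then the limits of trajectories are exactly the solutions of a reduced model with jumps, under the original input constraint (Theorem 2). All the hypotheses on the fast dynamics hold for generic potentials, in all dimensions.
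3. Between points satisfying a linear stabilizability condition, the possibility of stabilization with bounded inputs is decided by the fast phase portraits alone (Theorem 3).

Several ingredients have precedents. The compactness half of Theorem 2 adapts [5] to our setting; the new half is that every reduced solution is attained. Moving slowly along controllable equilibria is the quasi-static deformation of Coron and Trélat [14]. Using small parameter changes to hold unstable motions goes back to [15]. Small controls are related to chain recurrence, under an inner-pair condition, in [16]. Pseudo-orbits are used to follow stable branches through bifurcations in [17]. Finally, Theorem 1 is a controlled counterpart of the link between bounded solutions and dichotomies [18], and of the link between Lipschitz shadowing and structural stability [19].

Section 2 collects preliminaries and Section 3 states the problem. Section 4 treats hyperbolicity injection and Section 5 proves the reduction theorem. Section 6 concerns feedback and stabilization. Examples and conclusions follow in Sections 7 and 8.

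## 2. Preliminaries

**Notation.** We write $w=(x,z)\in\mathbb R^{n_s}\times\mathbb R^{n_f}$, with $n_s,n_f\ge1$, and set $N=n_s+n_f$ and $\pi w=x$. The state space $\Omega\subset\mathbb R^N$ is open, and compact sets are always subsets of $\Omega$. A dot denotes the derivative in slow time $t$, and a prime the derivative in fast time $\tau=t/\varepsilon$. The essential supremum norm is $\|\cdot\|$. *Generic* refers to a residual set in the Whitney $C^\infty$ topology. Positive constants $c,C$ may change from line to line and do not depend on $\varepsilon$.

Let $g:\Omega\to\mathbb R^{n_f}$ be smooth and put $G=(0,g)$. The *layer equation* and the *critical manifold* are

$$
w'=G(w),\qquad \mathcal S=\{w\in\Omega: g(w)=0\}.
$$

We write $E=(I_{n_s},0)^T$ for the inclusion of the slow directions.

**Definition 1.** A *$\delta$-pseudo-orbit* is a Lipschitz curve $y=(y_x,y_z)$ with $\|y'-G(y)\|\le\delta$. A *jump* is a curve of finite length in $\Omega$ made of finitely many consecutive arcs of layer orbits. Each arc is followed forward and includes its limit points. A single point is a trivial jump.

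We use four classical facts.

- *Curve selection* [20, Lemma 3.1]. If a point is in the closure of a set given by polynomial equations and strict polynomial inequalities, there is an analytic arc that starts at the point and afterwards lies in the set.
- *Łojasiewicz's inequality* [21]. If $Q$ is a polynomial with $Q(0)=0$, then $|Q|^\vartheta\le C|\nabla Q|$ near $0$, for some $\vartheta\in(0,1)$.
- *Jet transversality* [22]. The jet of a generic map on $\Omega$ avoids a given finite union of submanifolds of codimension greater than $N$.
- *Tougeron's theorem* [23]. Outside an algebraic set of jets whose codimension tends to infinity with the jet order, the components of a germ $(\mathbb R^n,0)\to(\mathbb R^n,0)$ generate an ideal containing a power of the maximal ideal. The same holds for the partial derivatives of a function germ.

## 3. Setting of the problem

Consider the slow-actuated system

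$$
\dot x=f(x,z)+B(x,z)u,\qquad \varepsilon\dot z=g(x,z),\qquad u\in U, \tag{1}
$$

where $f$ and $B$ are smooth and $U\subset\mathbb R^{n_s}$ is compact and convex. A *trajectory* is a solution of (1) for a measurable input with values in $U$. Put $F(w)=f(w)+B(w)U$.

**Definition 2.** A *hidden mode* along a layer orbit $\gamma$ is a nonzero solution of

$$
\eta'=-g_z(\gamma)^T\eta,\qquad g_x(\gamma)^T\eta\equiv0. \tag{2}
$$

A point is *stabilizable* unless its forward layer orbit stays in a compact set and carries a bounded hidden mode.

We use the following assumptions.

**A1.** For every $w\in\Omega$, $B(w)$ is invertible and $0\in\operatorname{int}F(w)$.

**A2.** No complete layer orbit contained in a compact set carries a hidden mode bounded on $\mathbb R$.

**A3.** Every $p=(x_p,z_p)\in\mathcal S$ is finitely degenerate: $|g(x_p,z)|\ge c|z-z_p|^k$ near $z_p$, for some $c>0$ and $k\in\mathbb N$.

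**A4.** The layer equation is gradient-like: there is $V\in C^1(\Omega)$ with $V_zg<0$ outside $\mathcal S$, and every half-orbit contained in a compact set has finite length.

Assumption A1 is in force from Section 5 on. Under it, the first equation in (1) is equivalent to $\dot x\in F(w)$. Trajectories can also be *stretched*: if $w$ is a trajectory for $\varepsilon$ and $\lambda\ge1$, then $w(t/\lambda)$ is a trajectory for $\lambda\varepsilon$.

**Remark 1.** At a point of $\mathcal S$, A2 reads

$$
\operatorname{rank}\,[\,i\omega I-g_z,\ g_x\,]=n_f\qquad\text{for all }\omega\in\mathbb R. \tag{3}
$$

Normal hyperbolicity is the same condition with $g_x$ deleted. Taking $\omega=0$ shows that $Dg$ is onto along $\mathcal S$, so $\mathcal S$ is a smooth manifold. A point of $\mathcal S$ is stabilizable exactly when the pair $(g_z,g_x)$ is stabilizable in the usual sense. By the Hautus test, this is also equivalent to stabilizability of $(DG,E)$.

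**Proposition 1.**

1. *For generic $g$, A2 and A3 hold and every point outside $\mathcal S$ is stabilizable.*
2. *Let $g=-M\nabla_zV$, where $V$ is smooth and $M(w)$ is a fixed smooth symmetric positive definite matrix. Then A3 implies A4, and the conclusions of item 1 hold for generic $V$.*

**Proof.** Define $C_0=g_x$ and $C_{j+1}=(\partial_zC_j)[g]-g_zC_j$. Differentiating (2) shows that a hidden mode satisfies $\eta^TC_j=0$ for every $j$. By induction, $C_j$ equals $(\partial_z^jg_x)[g,\dots,g]$ plus a polynomial in the derivatives of $g$ of order at most $j$.

Where $g\ne0$, the leading term is a surjective linear function of the derivatives of order $j+1$. In the gradient case the same holds for the derivatives of $V$ of order $j+2$, because $Q\mapsto Q[g,\dots,g,\cdot]$ maps the symmetric multilinear forms onto the covectors. Thus $(C_0,\dots,C_k)$ is a submersion on the jets with $g\neq0$. This matrix has rank less than $n_f$ on a set of codimension $(k+1)n_s-n_f+1$, which exceeds $N$ for large $k$. Generically, therefore, no nonconstant orbit arc carries a hidden mode.

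Next, (3) fails when $\eta^Tg_z=i\omega\eta^T$ and $\eta^Tg_x=0$ for some $\eta\neq0$. For $\omega=0$ these are $N$ independent conditions, depending on the $n_f-1$ parameters of the real line through $\eta$. The case $\omega\ne0$ does not occur for gradients. Otherwise it gives $2N$ independent real conditions depending on $2n_f-1$ parameters. Together with $g=0$, the codimension exceeds $N$ in both cases. Hence A2 is generic. Assumption A3 is generic by Tougeron's theorem.

Finally, assume A3 in the gradient case. Clearly $V_zg<0$ outside $\mathcal S$. The limit set of a half-orbit in a compact set is connected and consists of equilibria, so it is a single point $p$. Put $W(z)=V(x_p,z_p+z)-V(p)$, and let $Q$ be its Taylor polynomial of degree $k+1$. By A3, near $0$,

$$
|\nabla Q|\le2|\nabla W|,\qquad |W-Q|\le C|\nabla W|^{1+2/k}.
$$

Therefore $|W|^\vartheta\le C|\nabla W|$ for some $\vartheta<1$. Along a nonconstant orbit tending to $p$, the monotone function $|W|^{1-\vartheta}$ then has derivative at least $c|z'|$ in absolute value. This bounds the length. ∎

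We now define the reduced model. It places no stability requirement on the sheets of $\mathcal S$, and it allows infinitely many jumps.

**Definition 3.** A *reduced trajectory* is a map $w=(x,z):[0,T]\to\Omega$, with $T>0$, such that:

- the one-sided limits $w(t^-)$, for $t>0$, and $w(t^+)$, for $t<T$, exist and belong to $\mathcal S$;
- $x$ is Lipschitz and $\dot x\in F(w)$ almost everywhere;
- there are jumps from $w(t^-)$ to $w(t)$ and from $w(t)$ to $w(t^+)$, all contained in one compact set.

Here $w(0^-)=w(0)$ and $w(T^+)=w(T)$ by convention.

## 4. Hyperbolicity injection

In fast time, a bounded input changes $x'$ only by $O(\varepsilon)$. We show that this suffices to correct defects of the same order in the fast equation, over arbitrarily long intervals. We begin with the linearized problem.

**Lemma 1.** *Assume A2 and let $K$ be compact. There are $C_0,\delta_0>0$ such that, for every $\delta_0$-pseudo-orbit $y:[a,b]\to K$ and every $h\in L^\infty([a,b];\mathbb R^N)$, the equation*

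$$
\xi'=A\xi+Ev+h,\qquad A=DG(y), \tag{4}
$$

*has a solution with $\|\xi\|,\|v\|\le C_0\|h\|$. If $y(a)$ is a fixed stabilizable point $w_0$, one may also require $\xi(a)=0$, with constants depending on $w_0$.*

**Proof.** Call $\psi\in C^1([a,b];\mathbb R^N)$ a test function if it vanishes at $a$ and $b$. For the last assertion, require only $\psi(b)=0$. Put

$$
r=|\psi'+A^T\psi|+|E^T\psi|.
$$

We claim that there is $L\ge1$ such that, for all $1/L$-pseudo-orbits under consideration, all test functions and all $\tau\in[a,b]$,

$$
|\psi(\tau)|\le\tfrac12\sup_J|\psi|+L\int_Jr,\qquad J=[a,b]\cap[\tau-L,\tau+L]. \tag{5}
$$

Suppose that this fails for every $L=n\in\mathbb N$. After translation and normalization,

$$
|\psi_n(0)|=1,\qquad \sup_{J_n}|\psi_n|<2,\qquad \int_{J_n}r_n<1/n.
$$

By Gronwall's inequality, any endpoint at which $\psi_n$ must vanish tends to infinity. Along a subsequence, $J_n$ therefore tends to $\mathbb R$ or, in the case of the last assertion, possibly to a half-line $[\alpha,\infty)$.

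Along a further subsequence, $y_n$ converges locally uniformly to a layer orbit $\gamma$ in $K$, which in the half-line case starts at $w_0$. Likewise $\psi_n$ converges to a nonzero bounded solution of $\psi'=-DG(\gamma)^T\psi$ with $E^T\psi=0$. Writing $\psi=(0,\eta)$ gives exactly (2). This contradicts A2 or the stabilizability of $w_0$, and proves (5).

Extend $r$ by zero outside $[a,b]$. Iterating (5) gives

$$
|\psi(\tau)|\le L\sum_{j\ge0}2^{-j}\int_{|s-\tau|\le(j+1)L}r(s)\,ds,
\qquad\text{hence}\qquad \int|\psi|\le8L^2\int r.
$$

Thus $(\psi'+A^T\psi,E^T\psi)\mapsto-\int h^T\psi$ is a well-defined functional on a subspace of $L^1\times L^1$, of norm at most $8L^2\|h\|$. By the Hahn–Banach theorem there are $\xi,v\in L^\infty$, bounded by $8L^2\|h\|$, such that

$$
\int\xi^T\psi'+(A\xi+Ev+h)^T\psi=0
$$

for all test functions. So $\xi$ is Lipschitz and solves (4). If $\psi(a)$ is free, integration by parts also gives $\xi(a)=0$. ∎

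**Theorem 1.** *Assumption A2 holds if and only if, for every compact $K$, there are $C,\delta_0>0$ with the following property. For every $\delta_0$-pseudo-orbit $y:[a,b]\to K$, of any duration, there is a Lipschitz curve $w=(x,z)$ in $\Omega$ with*

$$
z'=g(x,z),\qquad \|w-y\|+\|x'-y_x'\|\le C\,\|y_z'-g(y)\|. \tag{6}
$$

*Under A2, if $y(a)$ is a fixed stabilizable point $w_0$, one may also require $w(a)=w_0$, with constants depending on $w_0$.*

**Proof.** Assume A2. Put $d=(0,y_z'-g(y))$ and $R(\xi)=G(y+\xi)-G(y)-A\xi$. Choose $r>0$ so that the closed $r$-neighborhood of $K$ lies in $\Omega$ and $R$ is $1/(2C_0)$-Lipschitz for $|\xi|\le r$. Decrease $\delta_0$ so that $2C_0\delta_0\le r$.

Start from $(\xi_0,v_0)=(0,0)$. Obtain $(\xi_{j+1}-\xi_j,v_{j+1}-v_j)$ from Lemma 1, with $h=-d$ for $j=0$ and $h=R(\xi_j)-R(\xi_{j-1})$ for $j\ge1$. These increments are bounded by $2^{-j}C_0\|d\|$. The limit satisfies

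$$
\xi'=A\xi+Ev+R(\xi)-d.
$$

Hence $w=y+\xi$ satisfies (6) with $C=4C_0$. In the case of a fixed initial point, all the increments of $\xi$ vanish at $a$.

Conversely, assume the stated property. Let $\eta$ be a bounded hidden mode along a complete orbit $\gamma$ in a compact set, and let $K$ be a compact neighborhood of that set. Fix $[a,b]$ and a solution $\zeta$ of $\zeta'=g_z(\gamma)\zeta+\eta/|\eta|$. For small $\delta$, the curve $y=\gamma+\delta(0,\zeta)$ has defect $\delta+O(\delta^2)$. Let $w$ be given by (6). Then $w-\gamma=O(\delta)$, and (2) yields

$$
\big(\eta^T(z-\gamma_z)\big)'=O(\delta^2),\qquad (\eta^T\zeta)'=|\eta|.
$$

Therefore $\delta\int_a^b|\eta|=\big[\eta^T(y_z-z)\big]_a^b+O(\delta^2)$. Letting $\delta\to0$ gives

$$
\int_a^b|\eta|\le C\big(|\eta(a)|+|\eta(b)|\big),
$$

with $C$ independent of $a$ and $b$. So $\eta$ is integrable on $\mathbb R$. The right side then tends to zero along suitable sequences $a\to-\infty$, $b\to\infty$. Thus $\eta=0$, a contradiction. ∎

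## 5. Order reduction

### 5.1 Limits of trajectories

In this subsection we assume A3 and A4. Let $\varepsilon_k\to0$, and let $w_k$ be trajectories for $\varepsilon_k$ contained in a compact set $K$.

**Lemma 2.** *Suppose that $0\le b_k-a_k\to0$, $w_k(a_k)\to q$ and $w_k(b_k)\to\bar q$. Then there is a jump in $K$ from $q$ to $\bar q$. In particular, $V(\bar q)<V(q)$ unless $q=\bar q$.*

**Proof.** We have $\pi q=\pi\bar q$, and the set $Z$ of points of $\mathcal S\cap K$ above $\pi q$ is finite by A3. Suppose that $q\ne\bar q$. Take a closed ball about $q$ containing neither $\bar q$ nor any point of $Z\setminus\{q\}$. Let $c_k$ be the first time after $a_k$ at which $w_k$ meets its boundary.

Along a subsequence, the curves $w_k(c_k+\varepsilon_k\tau)$, restricted to $a_k\le c_k+\varepsilon_k\tau\le b_k$, converge locally uniformly to a nonconstant layer orbit on an interval $J$. It has finite length by A4.

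If $J$ is bounded below, this orbit starts at $q$. Otherwise its backward limit is a point of $Z$ in the ball, which again is $q$. If $J$ is bounded above, the orbit ends at $\bar q$ and we are done. Otherwise it tends to some $q_1\in Z$ with $V(q_1)<V(q)$, and $w_k(\tilde a_k)\to q_1$ for suitable $\tilde a_k\in[c_k,b_k]$. We repeat the argument from $q_1$. The process stops because $Z$ is finite and $V$ decreases. ∎

**Proposition 2.** *If the $w_k$ are defined on $[0,T]$, a subsequence converges at every $t\in[0,T]$ to a reduced trajectory.*

**Proof.** Put $D=-V_zg\ge0$. Since $\frac d{dt}V(w_k)=V_x\dot x_k-D(w_k)/\varepsilon_k$, the functions $V(w_k(t))-Ct$ are nonincreasing, and

$$
\int_a^bD(w_k)\,dt\le C\varepsilon_k(1+b-a). \tag{7}
$$

By the Arzelà–Ascoli and Helly theorems, we may assume that $x_k$ converges uniformly and that $V(w_k)$ converges pointwise to a function $v$ of bounded variation. We may also assume that $w_k(t)\to w(t)$ on a countable dense set $\mathcal Q$ containing $0$, $T$ and the discontinuities of $v$.

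Let $t\notin\mathcal Q$. Choose $s_j\uparrow t$ in $\mathcal Q$ such that $w(s_j)$ converges to some $q$. By Lemma 2 and a diagonal choice of indices, there is a jump from $q$ to any cluster point $\bar q$ of $w_k(t)$. Since $V(q)=v(t)=V(\bar q)$, we get $\bar q=q$. Hence $w_k\to w$ everywhere, and $V(w)=v$.

The same argument gives a jump in $K$ from $q$ to $\bar q$ whenever $s_j\le\bar s_j$ have a common limit, $w(s_j)\to q$ and $w(\bar s_j)\to\bar q$. Two cluster points of $w$ on the same side of $t$ have the same value of $V$, and their defining sequences can be interlaced. They therefore coincide. This proves that the one-sided limits and the required jumps exist.

By (7), $w\in\mathcal S$ almost everywhere, so the one-sided limits lie in $\mathcal S$. Finally, dominated convergence gives

$$
a^T\big(x(s)-x(t)\big)\le\int_t^s\max_{e\in F(w(r))}a^Te\,dr
$$

for all $a\in\mathbb R^{n_s}$ and $t<s$. Differentiating, and using the convexity of $F(w)$, we obtain $\dot x\in F(w)$ almost everywhere. ∎

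### 5.2 Realization of finite plans

**Definition 4.** A *slide* is a smooth curve $\sigma:[a,b]\to\mathcal S$, constant near its endpoints, with $\dot\sigma_x\in\operatorname{int}F(\sigma)$. A *plan* is a finite concatenation of slides and jumps. Jumps take no time, so a plan of duration $T$ has a position $\sigma(t)$ for all but finitely many $t\in[0,T]$.

To stay within the input constraint, we need a pseudo-orbit whose fast defect is $o(\varepsilon)$.

**Proposition 3.** *Assume A2 and fix a plan of duration $T$. For small $\varepsilon$ there are trajectories $w_\varepsilon$ on $[0,T_\varepsilon]$, with $T\le T_\varepsilon\to T$, that stay within $O(\varepsilon)$ of the image of the plan and converge to $\sigma$ in $L^1(0,T)$. Their endpoints are within $o(\varepsilon)$ of those of the plan. The initial point can be matched exactly if it is stabilizable.*

**Proof.** We build a reference curve $y$ piece by piece. On a slide, $Dg(\sigma)$ is onto, so we can set

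$$
y=\sigma+\varepsilon\chi,\qquad \chi=Dg^T(Dg\,Dg^T)^{-1}\dot\sigma_z.
$$

The correction $\chi$ vanishes near the endpoints, and $g(y)=\varepsilon\dot\sigma_z+O(\varepsilon^2)$. Thus $y_z'-g(y)=O(\varepsilon^2)$ and $\dot y_x=\dot\sigma_x+O(\varepsilon)$.

Parametrize a jump by arc length, as $\Gamma:[0,\ell]\to\Omega$. Except at finitely many points, $g(\Gamma)\neq0$ and $d\Gamma/ds=G/|G|$. Set

$$
y=\Gamma(s(\tau)),\qquad s'=|g(\Gamma(s))|+\kappa\varepsilon .
$$

Then $y_x'=0$ and $|y_z'-g(y)|=\kappa\varepsilon$. The slow time spent on the jump is

$$
\int_0^\ell\frac{\varepsilon\,ds}{|g(\Gamma(s))|+\kappa\varepsilon}.
$$

For fixed $\kappa>0$ this tends to zero by dominated convergence, however degenerate the equilibria on $\Gamma$ are. We can therefore choose $\kappa=\kappa(\varepsilon)\to0$ so slowly that it still tends to zero.

The concatenation $y$ is an $O(\varepsilon)$-pseudo-orbit with the same endpoints as the plan, and

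$$
\|y_z'-g(y)\|=o(\varepsilon). \tag{8}
$$

It converges to $\sigma$ except at the jump times. Theorem 1 gives $w_\varepsilon$ solving the fast equation, with $\|w_\varepsilon-y\|=o(\varepsilon)$ and $\|\dot x_\varepsilon-\dot y_x\|=o(1)$.

The pairs $(\sigma,\dot\sigma_x)$ on slides and $(\Gamma,0)$ on jumps form a compact subset of the open set $\{(w,e):e\in\operatorname{int}F(w)\}$. Hence $\dot x_\varepsilon\in F(w_\varepsilon)$ for small $\varepsilon$. ∎

**Remark 2.** By A1, any smooth path in $\mathcal S$ becomes a slide when it is traversed slowly enough. Under A1 and A2 it can therefore be followed with bounded input and error $O(\varepsilon)$. The path may cross non-hyperbolic points, including Hopf points, or consist of them.

### 5.3 Approximation by finite plans

A reduced trajectory may saturate the input, and it may meet singularities or jump infinitely often. We must simplify it without losing speed. The next lemma shows that, near any point of $\mathcal S$, the singularities of $\pi|_{\mathcal S}$ cost no time to first order.

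**Lemma 3.** *Assume A2 and A3. For every $p\in\mathcal S$ and $\theta>0$ there is a neighborhood $W$ of $p$ in $\mathcal S$ with the following property. Let $q\in W$ and $\Delta>0$. If $\pi q-\pi p\in\Delta F(p)$, there is a slide from $p$ to $q$, of duration $(1+\theta)\Delta$, within distance $\theta$ of $p$. If $\pi p-\pi q\in\Delta F(p)$, there is such a slide from $q$ to $p$.*

**Proof.** The second assertion follows from the first by replacing $F$ with $-F$ and reversing time. Translate $p$ to $0$ and put $\varphi(z)=g(0,z)$.

*Step 1.* We show that, uniformly for $|\eta|=1$,

$$
|\eta^T\varphi(z)|=o\big(|\varphi(z)|+|\eta^TD\varphi(z)|\big)\qquad\text{as }z\to0. \tag{9}
$$

Let $\Phi$ be the Taylor polynomial of $\varphi$ of degree $k+1$. By A3, $\varphi-\Phi$ and $D\varphi-D\Phi$ are $o(|\varphi|)$, so it suffices to treat $\Phi$. If (9) fails for $\Phi$, then for some $c>0$ the set

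$$
|\eta|^2=1,\qquad (\eta^T\Phi)^2>c\big(|\Phi|^2+|\eta^TD\Phi|^2\big)
$$

accumulates at a point with $z=0$. Select an analytic arc $(z(s),\eta(s))$ entering the set from that point. The function $m=\eta^T\Phi(z)$ satisfies $m(0)=0$ and

$$
|dm/ds|\le C\big(|\Phi|+|\eta^TD\Phi|\big)\le C|m|.
$$

Hence $m\equiv0$, contrary to the strict inequality.

*Step 2.* We show that, as $w=(x,z)\to0$ in $\mathcal S$,

$$
\operatorname{dist}(x,\pi T_w\mathcal S)=o(|x|). \tag{10}
$$

The orthogonal complement of $\pi T_w\mathcal S$ consists of the vectors $g_x(w)^T\eta$ with $\eta^Tg_z(w)=0$. For such a unit vector $\eta$, surjectivity of $Dg$ gives $|g_x^T\eta|\ge c$. Expanding at $w$, we find

$$
\varphi(z)=-g_x(w)x+O(|x|^2),\qquad \eta^TD\varphi(z)=O(|x|).
$$

Now (9) gives $\eta^Tg_x(w)x=o(|x|)$, which proves (10).

*Step 3.* Let $\rho(e)=\inf\{s>0:e\in sF(p)\}$. This function is subadditive, positively homogeneous and comparable to $|e|$. Put $\lambda=\sqrt{1+\theta}$, and choose $\nu\in(0,1)$ with $(1+\nu)/(1-\nu)<\lambda$.

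Take $r\le\theta$ small. Then $F(p)\subset\lambda F(w)$ for $|w|\le r$. By A3 and (10), every $w\in\mathcal S$ with $0<|w|\le r$ has $x\ne0$ and admits a tangent vector $Y$ with

$$
\rho\big(\pm(\pi Y+x)\big)<\nu\rho(x).
$$

This condition is open, and convex in $Y$. A partition of unity therefore gives a smooth tangent field $Y$ satisfying it for $0<|w|<r$. Along its flow, almost everywhere,

$$
\frac d{ds}\rho(x)\le-(1-\nu)\rho(x),\qquad \rho\Big(-\frac{dx}{ds}\Big)\le(1+\nu)\rho(x). \tag{11}
$$

Let $\rho_0>0$ be a lower bound for $\rho(x)$ on $\mathcal S\cap\{|w|=r\}$, and put

$$
W=\{w\in\mathcal S:|w|<r,\ \rho(x)<\rho_0\}.
$$

For $q=0$ take a constant slide. For any other $q\in W$, (11) shows that the flow line from $q$ never reaches $|w|=r$, and cannot reach $x=0$ in finite time. It exists for all $s\geq0$ and tends to $0$. Since $\rho(\pi q)\le\Delta$,

$$
\int_0^\infty\rho\Big(-\frac{dx}{ds}\Big)ds\le\frac{1+\nu}{1-\nu}\,\Delta<\lambda\Delta.
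$$

Replace a sufficiently remote tail by a short path to $0$ in the manifold $\mathcal S$, reverse the curve, and reparametrize it. We obtain a smooth path $\beta:[0,1]\to\mathcal S$ from $p$ to $q$, constant near its endpoints, with $\int\rho(d\beta_x/ds)\,ds<\lambda\Delta$.

Choose a smooth function $b>\lambda\rho(d\beta_x/ds)$ with integral $\lambda^2\Delta$, and introduce time by $dt=b\,ds$. The slow velocity now lies in $\operatorname{int}(F(p)/\lambda)\subset\operatorname{int}F(\beta)$. This is the required slide. ∎

**Proposition 4.** *Assume A2 and A3. Let $w$ be a reduced trajectory on $[0,T]$, let $\theta>0$, and put $\Lambda=(1+\theta)^2$. There is a plan from $w(0)$ to $w(T)$, of duration $\Lambda T$, whose jumps are among those of $w$ and which satisfies $|\sigma(\Lambda t)-w(t)|\le2\theta$ for all but finitely many $t$.*

**Proof.** Call $[a,b]$ *good* if there is a slide from $w(a^+)$ to $w(b^-)$, of duration $\Lambda(b-a)$, that lies together with $w((a,b))$ in a closed ball of radius $\theta$.

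Fix $t<T$ and put $p=w(t^+)$. If $b>t$ is close enough to $t$, then $w(b^-)$ belongs to the neighborhood given by Lemma 3. Moreover, on $(t,b)$ we have $|w-p|\le\theta$ and $F(w)\subset(1+\theta)F(p)$. By convexity,

$$
x(b)-x(t)\in(1+\theta)(b-t)F(p).
$$

So $[t,b]$ is good by Lemma 3. Similarly, the second assertion of that lemma, with $p=w(t^-)$, shows that $[a,t]$ is good for all $a<t$ close enough to $t$.

Thus, for each $t$, all sufficiently short intervals with endpoint $t$ are good. By Cousin's lemma, $[0,T]$ has a finite partition into good intervals. Concatenate their slides, and insert the jump from $w(t^-)$ to $w(t^+)$ at every partition point, including $0$ and $T$. ∎

We can now state the main result.

**Theorem 2.** *Assume A1–A4. Then the limits of the trajectories of (1) in compact sets are exactly the reduced trajectories, in the following sense.*

*(a) If $\varepsilon_k\to0$, every sequence of corresponding trajectories on $[0,T]$ contained in a common compact set has a subsequence converging pointwise to a reduced trajectory.*

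*(b) For every reduced trajectory $w$ on $[0,T]$ and all small $\varepsilon$, there are trajectories $w_\varepsilon$ on $[0,T_\varepsilon]$, contained in a common compact set, with $T\le T_\varepsilon\to T$ and*

$$
\max_{[0,T]}|x_\varepsilon-x|+\int_0^T|z_\varepsilon-z|\,dt\to0,
$$

$$
|w_\varepsilon(0)-w(0)|+|w_\varepsilon(T_\varepsilon)-w(T)|=o(\varepsilon).
$$

*If $w(0)$ is stabilizable, one can take $w_\varepsilon(0)=w(0)$.*

*Part (b) does not need A4. For $g=-M\nabla_zV$, assumptions A2–A4 hold for generic $V$, for all $n_s$ and $n_f$.*

**Proof.** Part (a) is Proposition 2, and the last sentence is Proposition 1.

For (b), take the plans $\sigma_j$ of Proposition 4 with $\theta=1/j$. For large $j$ they lie in a common compact set. Since $w$ is bounded and continuous almost everywhere, $\sigma_j\to w$ in $L^1(0,T)$.

By Proposition 3 there are $\varepsilon_j\downarrow0$ such that, for $\varepsilon\le\varepsilon_j$, the $j$-th plan is realized with endpoint errors at most $\varepsilon/j$ and all other errors at most $1/j$. Use this realization for $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$. The slow components are equi-Lipschitz, so their convergence in $L^1$ is uniform. ∎

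**Corollary 1.** *Assume A1–A4 and let $w_0$ be stabilizable. Suppose that, for each $T$, there is a compact set that no trajectory from $w_0$ with small $\varepsilon$ leaves before time $T$. Then, as $\varepsilon\to0$:*

1. *For continuous $J_0$ and $J_1$, the infimum of $\int_0^TJ_0(w)\,dt+J_1(x(T))$ over trajectories from $w_0$ tends to its minimum over reduced trajectories from $w_0$.*
2. *For $p\in\mathcal S$ and $c>0$, the minimum time needed to reach $|w-p|\le c\varepsilon$ tends to the infimum of the durations of reduced trajectories from $w_0$ to $p$.*

**Proof.** Both upper bounds follow from Theorem 2(b). In item 1, part (a) applied to near-minimizers gives the lower bound and the existence of a minimizer.

For item 2, suppose that the ball is reached at times $T_k\to T_*<\infty$. If $T_*>0$, stretch the trajectories to any duration $T>T_*$ and apply (a). If $T_*=0$, Lemma 2 gives a jump to $p$, which may be followed by an arbitrarily short rest. ∎

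## 6. Controller design and stabilization

A motion along a repelling sheet must be implemented by feedback. This can be done explicitly when the plan meets only stabilizable points of $\mathcal S$.

**Proposition 5.** *Assume A2. Suppose that the set $\Sigma$ of points of $\mathcal S$ on a given plan consists of stabilizable points, and let $y$ be the reference curve of Proposition 3. There are $c>0$ and a smooth positive definite matrix function $P$, both independent of $\varepsilon$, with the following property. For small $\varepsilon$ and $|w(0)-y(0)|\le c\varepsilon$, the feedback*

$$
u=B(w)^{-1}\Big(\dot y_x-f(w)-\frac1\varepsilon E^TP(y)(w-y)\Big) \tag{12}
$$

*takes values in $U$ along the solution and keeps $w-y=O(\varepsilon)$. For a constant reference $y\equiv p\in\Sigma$ this holds for all $t\ge0$, and $|w(t)-p|\le C|w(0)-p|e^{-ct/\varepsilon}$.*

**Proof.** Near $\Sigma$ the pair $(A,E)$, with $A=DG$, is stabilizable. There, let $P$ be the positive definite solution of

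$$
A^TP+PA-PEE^TP+I=0.
$$

It depends smoothly on the point. After shrinking the neighborhood, extend it to $\Omega$ as a smooth positive definite matrix function. With $\xi=w-y$ and $d=(0,y_z'-g(y))$,

$$
\xi'=(A-EE^TP)(y)\,\xi+O(|\xi|^2)-d.
$$

Put $H=(\xi^TP(y)\xi)^{1/2}$ and fix a small $\mu>0$. Where $|g(y)|\le\mu$, the reference is near $\Sigma$ and $|y'|\le2\mu$. There $H'\le-cH+C|d|$, as long as $\xi$ is small.

The remaining times belong to jumps. Their total fast duration is at most $\ell/\mu$, where $\ell$ is the total length of the jumps, and at those times $H'\le CH+C|d|$. Consequently $\|\xi\|\le C(|\xi(0)|+\|d\|)$.

By (8), $\|\dot x-\dot y_x\|\le C|\xi(0)|/\varepsilon+o(1)$. For small $c$, admissibility follows as in Proposition 3. For $y\equiv p$ we have $d=0$ and $H'\le-cH$. ∎

The last theorem decides from which states an operating point can be stabilized. Its first equivalence allows periodic or chaotic fast dynamics.

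**Theorem 3.** *Assume A1 and A2, and let $w_0\in\Omega$ and $p\in\mathcal S$ be stabilizable. Consider the following statements.*

*(i) Some compact set contains, for every small $\varepsilon$, a trajectory that starts at $w_0$ and converges to $p$.*

*(ii) Some compact set contains, for every $\delta>0$, a $\delta$-pseudo-orbit from $w_0$ to $p$.*

*(iii) One can go from $w_0$ to $p$ by finitely many jumps and paths in $\mathcal S$.*

*Then (i) and (ii) are equivalent. Statement (iii) implies (i), with $|w(t)-p|\le\varepsilon e^{-c(t-T)/\varepsilon}$ for $t\ge T$, where $T$ is independent of $\varepsilon$. If A3 and A4 also hold, all three statements are equivalent.*

**Proof.** *(i) implies (ii).* A trajectory in a fixed compact set is an $O(\varepsilon)$-pseudo-orbit. Once it is close enough to $p$, it can be joined to $p$ by a slowly traversed segment.

*(ii) implies (i).* Apply Theorem 1 to a $\kappa\varepsilon$-pseudo-orbit, with $\kappa$ small and fixed. The resulting curve starts at $w_0$ and has $|\dot x|\le C\kappa$, so it is a trajectory by A1. It ends within $C\kappa\varepsilon$ of $p$. From there, use (12) with $y\equiv p$.

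*(iii) implies (i).* By Remark 2, (iii) gives a plan. Realize it by Proposition 3 and then use (12) with $y\equiv p$. This also gives the estimate.

*(i) implies (iii) under A3 and A4.* Let $K$ be the compact set in (i). The points of $\mathcal S$ reachable from $w_0$ by plans form a union $\mathcal S^+$ of connected components. Hence $K^+=K\cap\mathcal S^+$ and $K^-=(K\cap\mathcal S)\setminus\mathcal S^+$ are disjoint compact sets. Suppose that $p\in K^-$.

By (7), there are $r_\varepsilon>0$ tending to zero, and times $t_j\in[2j-1,2j]$ for $j\ge1$, at which the trajectory is within $r_\varepsilon$ of $K^+\cup K^-$. Put $t_0=0$. Let $j\geq1$ be the first index at which it is within $r_\varepsilon$ of $K^-$. This index exists because the trajectory converges to $p$.

Stretch the piece on $[t_{j-1},t_j]$ to duration $3$. Proposition 2 gives a reduced trajectory from $K^+\cup\{w_0\}$ to $K^-$, and Proposition 4 gives a plan with the same endpoints. This contradicts the definition of $\mathcal S^+$. ∎

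Neither (ii) nor (iii) involves $f$, $B$ or $U$. Once A1 holds, a larger input bound does not enlarge the set of states for which (i) holds.

## 7. Examples

### 7.1 One fast variable

Let $g=-(z^k+\sum_{i=1}^{k-1}x_iz^{i-1})$ with $k\ge2$, as in [7,8], and suppose that A1 holds on $\Omega=\mathbb R^N$. Since $g_{x_1}=-1$, there are no hidden modes and $\mathcal S$ is a connected graph. Assumptions A3 and A4 also hold.

By Theorem 3, statement (i) holds with $p=0$ exactly when the forward layer orbit of $w_0$ is bounded. For odd $k$ this is true of every initial state. For the fold it is true precisely on the set

$$
x_1\le0,\qquad z\ge-\sqrt{-x_1}.
$$

### 7.2 A chain of nonlinear resistors

Connect $n$ nonlinear resistors in series, each shunted by a parasitic capacitance $\varepsilon$. Feed them with one current source of bounded slew rate. With current $x$ and voltages $z_j$, consider

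$$
\dot x=u,\quad |u|\le1,\qquad \varepsilon\dot z_j=x-j\big(\tfrac13z_j^3-z_j\big),\quad j=1,\dots,n. \tag{13}
$$

Element $j$ has attracting low and high branches and a repelling middle branch. The low branch ends at $x=2j/3$ and the high branch at $x=-2j/3$. The fast equation is a gradient system. Assumptions A1, A3 and A4 hold, as does the compactness hypothesis of Corollary 1.

To check A2, note that a hidden mode satisfies $\eta_j'=j(z_j^2-1)\eta_j$ and $\sum_j\eta_j=0$. Suppose that it is bounded on $\mathbb R$. If $z_j$ is not constant, then $\eta_jz_j'$ is constant and $z_j'\to0$, so $\eta_j=0$. If $z_j$ is constant and different from $\pm1$, then $\eta_j$ is an exponential, so again $\eta_j=0$. At most one index remains, because the fold currents are distinct. The condition on the sum removes it.

The curve $\mathcal S$ is connected. Indeed, add the elements in decreasing order of $j$. Each new element replaces every crossing of the strip $|x|\le2j/3$ by an S-shaped arc.

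Above $x=0$ there are $3^n$ equilibria. At each of them $g_z$ is diagonal with distinct entries and $g_x=(1,\dots,1)^T$, so all are stabilizable. By Theorem 3, for small $\varepsilon$ the single bounded input can take the circuit from any of them to any other and hold it there.

Corollary 1 also gives the optimal transfer time. Start at $x=0$ with all elements low. Let the target be the origin, which has $n$ unstable fast directions. In a reduced trajectory, element $n$ can leave its low branch only at $x=2n/3$. Element $n-1$ is then high, so the current must later reach $-2(n-1)/3$. Element $n-2$ is then low, and so on. The current must therefore visit, in order,

$$
0,\quad \tfrac23n,\quad -\tfrac23(n-1),\quad\dots,\quad (-1)^{n-1}\tfrac23,\quad 0.
$$

Conversely, follow this sequence at unit speed and pass one element to its middle branch at each reversal. This is a reduced trajectory. Hence the minimum time for (13) to come within $c\varepsilon$ of the origin tends to

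$$
\tfrac23\,n(n+1).
$$

## 8. Conclusions

When the slow variables are fully actuated and the input dominates their drift, order reduction survives the loss of normal hyperbolicity. For generic gradient fast dynamics, the reduced model consists of the whole critical manifold together with its fast connections, and it keeps the original input constraint. Normal hyperbolicity is replaced by A2, which characterizes controlled Lipschitz shadowing for arbitrary fast dynamics.

Several questions remain open. We give no convergence rate in Theorem 2. The feedback (12) requires knowledge of $\varepsilon$ and is shown to tolerate only initial errors of order $\varepsilon$. The exact limit is also not determined here for under-actuated slow dynamics, for inputs too weak to cancel the drift, or for fast dynamics with periodic or chaotic regimes.
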